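\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp fragmentation rates in the one-dimensional optimisation of
indefinite-weight principal eigenvalues with a background potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the positive principal eigenvalue of $-u''+qu=\lambda mu$ on $(0,1)$, with a bounded potential $q\ge0$ and nonnegative Robin parameters, not both zero. The weight $m$ equals $\kappa>0$ on a favourable set of measure $c$ and $-1$ elsewhere, and the set is chosen to minimise the eigenvalue. For $q\equiv0$ every optimal set is known to be an interval. We determine how far this can fail for general $q$. Every optimal set is a finite union of intervals, and the largest number of components allowed by $\|q\|_{L^r}\le M$ has exact order $M^{1/(4-1/r)}$ as $M\to\infty$, for each $1\le r\le\infty$. In particular, the order is $M^{1/4}$ for the supremum norm. These rates are attained by smooth potentials with a unique global minimiser. On the other hand, no potential can move the components far apart: an optimal set with $N$ components has diameter at most $c(1+88/N)$, and the order $1/N$ is attained. For $\kappa\le1$ and optimal sets that do not touch the boundary, we also find the sharp asymptotic constant in this estimate.
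\end{abstract}

\medskip
\noindent\textbf{Keywords:} principal eigenvalue; indefinite weight; background potential; fragmentation; second variation; global optimality

\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 34L15, 35P15, 49Q10, 92D25.

\section{Introduction}\label{sec:introduction}

The survival of a diffusing population depends on the arrangement of its resources as well as on their amount \cite{CC1989,CC2003}. On the habitat $\Omega=(0,1)$, with a growth profile $m$ that can be designed and a mortality $q$ that cannot, a basic model is
\[
v_t=v_{xx}+\bigl(\omega m(x)-q(x)\bigr)v-v^2,
\]
with Robin conditions at the two ends. The population persists when the parameter $\omega>0$ exceeds the positive principal eigenvalue of
\begin{equation}\label{eq:pb}
\left\{
\begin{aligned}
u''+(\lambda m-q)u&=0\quad\text{in }(0,1),\\
u'(0)-\beta_0u(0)&=0,\\
u'(1)+\beta_1u(1)&=0.
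\end{aligned}
\right.
\end{equation}
Our standing assumptions are
\begin{equation}\label{eq:standing}
q\in L^\infty(0,1),\quad q\ge0,\qquad
\beta_0,\beta_1\ge0,\quad\beta_0+\beta_1>0,\qquad
\kappa>0,\quad 0<c<1.
\end{equation}
We write $\|\cdot\|_r$ for the norm of $L^r(0,1)$, with $1/\infty=0$, and set
\[
\theta:=\sqrt{\frac{\kappa}{1+\kappa}},\qquad
m_E:=\kappa\chi_E-\chi_{\Omega\setminus E}.
\]

The design problem is to find a set $E$ of measure $c$ for which the weight $m_E$ gives the smallest eigenvalue. For $q\equiv0$ the answer is always an interval. This was shown by Lou and Yanagida \cite{LY} under Neumann conditions. For equal Robin parameters it is due to Lamboley, Laurain, Nadin and Privat \cite{LLNP}, the best interval having been located in \cite{HKL}. Schneider, Schneiderov\'a and Zhang \cite{SSZ} extended the interval reduction to $\beta_0\ne\beta_1$ and introduced the potential $q$. For general $q$ they prove existence and the bang--bang property. Their geometric conclusions with a potential concern only the placement of a single interval, for constant $q$ tending to zero. This raises the question of how much of the interval reduction survives for a general potential.

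Our first aim is to count the components. Every optimal set turns out to be a finite union of intervals, and every number $N\ge2$ of components occurs for some smooth potential. If $N\ge100$, then
\begin{equation}\label{eq:intro-count}
\|q-\essinf q\|_r\ \ge\ 2^{-9}\,(\theta c)^{-2+1/r}\,N^{4-1/r},
\qquad 1\le r\le\infty
\end{equation}
(Theorem~\ref{thm:count}). For all large $N$, this is attained up to an absolute constant, for all $r$ at once, by a smooth potential whose optimal set is unique (Theorem~\ref{thm:examples}). Thus $N$ components require a potential of height $N^4$. An oscillation count would suggest only $N^2$; the further factor $N^2$ is needed to prevent a profitable transfer of resources from one end of the set to the other.

Our second aim is to find what remains true however large the potential is. Let $\Lambda(q)$ be the optimal eigenvalue. We show that every optimal set $E$ with $N$ components satisfies
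\begin{equation}\label{eq:intro-diam}
\diam E-c\ \le\ \min\left\{\frac{88c}{N},\ \frac{11}{\sqrt{(1+\kappa)\Lambda(q)}}\right\}
\end{equation}
(Theorem~\ref{thm:diameter}). An optimal set with many components is therefore close in measure to a single interval. Both bounds have the correct order. If $\kappa\le1$ and $E$ does not touch the boundary, then $11$ can be replaced by $\pi/2$ and by no smaller number, and the largest possible value of $\diam E-c$ is asymptotic to $\theta c/(2N)$ as $N\to\infty$.

The upper bound on $N$ starts from a second-variation inequality. It is a one-dimensional form of the one used by Chanillo, Kenig and To \cite[Lemma~2.2]{CKT} for planar composite membranes, and we test it as in Muckenhoupt's criterion for weighted Hardy inequalities \cite{Muckenhoupt}. The substitution in Lemma~\ref{lem:ground} and the Riccati comparisons are classical. The new results are the rates \eqref{eq:intro-count}, the confinement estimate \eqref{eq:intro-diam}, and the globally optimal examples. The numerical constants $2^{-9}$, $100$, $88$ and $11$ have not been optimised.

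The rest of this section contains the variational preliminaries. Section~\ref{sec:structure} describes the structure of optimal sets, and Section~\ref{sec:bounds} proves \eqref{eq:intro-count} and \eqref{eq:intro-diam}. The examples are built in Section~\ref{sec:examples}, which ends with the matching two-sided statements. Section~\ref{sec:conclusion} lists some remaining questions.

For $v\in H^1(0,1)$, put
\[
A_q(v):=\int_0^1\bigl(v'^2+qv^2\bigr)+\beta_0v(0)^2+\beta_1v(1)^2.
\]

\begin{theorem}[{\cite[Section~3.1]{SSZ}}]\label{thm:known}
Assume \eqref{eq:standing}. For every measurable $E\subset(0,1)$ with $|E|=c$, problem \eqref{eq:pb} with $m=m_E$ has exactly one positive eigenvalue with a positive eigenfunction, namely
\[
\lambda_q(E)=\inf\left\{\frac{A_q(v)}{\int_0^1m_Ev^2}:\ v\in H^1(0,1),\ \int_0^1m_Ev^2>0\right\}.
\]
The infimum $\Lambda(q):=\inf_{|E|=c}\lambda_q(E)$ is attained. The weights $m_E$ of the minimising sets are precisely the minimisers of the positive principal eigenvalue among weights that satisfy $-1\le m\le\kappa$ and $\int_0^1m\le(1+\kappa)c-1$ and are positive on a set of positive measure.
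\end{theorem}

We call the minimising sets \emph{optimal}; uniqueness is understood up to null sets. A positive eigenfunction belongs to $W^{2,\infty}(0,1)$. It is positive on all of $[0,1]$, since a zero at an endpoint would be a double zero by the Robin condition.

\begin{lemma}\label{lem:ground}
Let $|E|=c$, let $u>0$ be an eigenfunction for $\lambda=\lambda_q(E)$, and put $\alpha:=(1+\kappa)\lambda$. For every $w\in H^1(0,1)$ and every measurable $F\subset(0,1)$,
\begin{equation}\label{eq:ground}
A_q(uw)-\lambda\int_0^1m_Fu^2w^2
=\int_0^1u^2w'^2-\alpha\int_0^1(\chi_F-\chi_E)u^2w^2.
\end{equation}
If $E$ is optimal, then
\begin{equation}\label{eq:global}
\int_0^1u^2w'^2\ge\alpha\int_0^1(f-\chi_E)u^2w^2
\qquad\text{whenever }0\le f\le1,\quad\int_0^1f\le c.
\end{equation}
\end{lemma}

\begin{proof}
Test \eqref{eq:pb} with $uw^2$ and use $((uw)')^2=u'(uw^2)'+u^2w'^2$. This gives \eqref{eq:ground}. If $E$ is optimal and $|F|=c$, its left-hand side is nonnegative by Theorem~\ref{thm:known}. By the bathtub principle, $\int fu^2w^2\le\int_Fu^2w^2$ for some such $F$, and \eqref{eq:global} follows.
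\end{proof}

Related questions have been studied for other problems. In \cite{CKT}, the second variation gives finitely many components for planar composite membranes, without a potential and without a rate. Second-order conditions also enter the regularity theory of Ferreri, Mazari-Fouquer and Prunier \cite{FMP} for optimal control problems. When the total population is maximised, optimal resources fragment as the diffusivity tends to zero \cite{MR}, and a rate was obtained in \cite{MNP}. That effect occurs with no potential, where eigenvalue minimisation gives an interval. For \eqref{eq:pb} with general $q$, we know of no earlier estimate of the number of components or of the diameter of an optimal set.

\section{The structure of optimal sets}\label{sec:structure}

In this section and the next, $E$ is an optimal set, $u>0$ is its eigenfunction, and
\[
\lambda:=\Lambda(q),\qquad\alpha:=(1+\kappa)\lambda,\qquad
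q_0:=\essinf q,\qquad W:=q-q_0.
\]
Outside $E$ we have $u''=(q+\lambda)u>0$. If $q_0\ge\kappa\lambda$, then also $u''\ge0$ on $E$, so that $u'(1)>u'(0)$. This contradicts $u'(0)\ge0\ge u'(1)$. Hence
\[
k:=\sqrt{\kappa\lambda-q_0}\qquad\text{satisfies}\qquad 0<k\le\theta\sqrt\alpha<\sqrt\alpha.
\]
The equation becomes $u''=(W-k^2+\alpha\chi_{\Omega\setminus E})u$. Consequently, $y:=u'/u$ satisfies
\begin{equation}\label{eq:riccati}
-k^2-y^2\le y'\le W+\alpha-y^2\qquad\text{a.e.}
\end{equation}

Taking $w=1$ in \eqref{eq:global} shows that $E$ maximises $\int_Fu^2$ among sets of measure $c$. After multiplying $u$ by a constant, we therefore have $\{u>1\}\subseteq E\subseteq\{u\ge1\}$ up to null sets. Now $u''=0$ a.e.\ on $\{u=1\}$, while $u''>0$ a.e.\ outside $E$. So we may, and always do, take
\[
E=\{x\in[0,1]:u(x)\ge1\}.
\]
Components and diameters refer to this closed representative.

The function $u$ is strictly convex on each component of $[0,1]\setminus E$. A component $(\xi,\xi')$ with $u(\xi)=u(\xi')=1$ is called a \emph{gap}. It satisfies $u'(\xi)<0<u'(\xi')$, so $0<\xi<\xi'<1$ by the boundary conditions. The only other possible components are $[0,a)$, with $u'(a)>0$, and $(b,1]$, with $u'(b)<0$. We call all these points $\xi,\xi',a,b$ \emph{switching points}. They lie in $(0,1)$, and $u$ crosses the level $1$ transversally at each of them. For a switching point $x$ and a finite set $X$ of switching points, write
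\[
p(x):=|u'(x)|>0,\qquad\mu(X):=\sum_{x\in X}\frac1{p(x)}.
\]

\begin{proposition}[Second variation]\label{prop:second}
Let $X_-$ and $X_+$ be nonempty finite sets of switching points with $\xi:=\max X_-<\xi':=\min X_+$. Then
\begin{equation}\label{eq:second}
\alpha\int_\xi^{\xi'}u^{-2}\le\frac1{\mu(X_-)}+\frac1{\mu(X_+)}.
\end{equation}
\end{proposition}

\begin{proof}
Let $R:=\int_\xi^{\xi'}u^{-2}$, and let $T$ be the right-hand side of \eqref{eq:second}. Let $\varphi$ equal $0$ on $[0,\xi]$ and $1$ on $[\xi',1]$, with $\varphi'=u^{-2}/R$ in between. Then $\int u^2\varphi'^2=1/R$. Put
\[
h_x:=\pm\frac1{T\mu(X_\pm)p(x)}\qquad\text{for }x\in X_\pm.
\]
Summing over $X_-\cup X_+$, we have
\[
\sum h_x=0,\qquad\sum h_x\varphi(x)=\sum p(x)h_x^2=\frac1T.
\]
For small $s>0$, move each of these boundary points $x$ of $E$ outwards by the signed distance $sh_x$. The resulting set $F_s$ has measure $c$. Take $w=1+s\varphi$. At signed outward distance $t=O(s)$ from $x$,
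\[
u^2w^2=1-2p(x)t+2s\varphi(x)+o(s).
\]
Integrating from $t=0$ to $t=sh_x$ and summing gives
\[
\int_0^1(\chi_{F_s}-\chi_E)u^2w^2
=s^2\sum\bigl(2h_x\varphi(x)-p(x)h_x^2\bigr)+o(s^2)
=\frac{s^2}T+o(s^2).
\]
Thus \eqref{eq:global} yields $1/R\ge\alpha/T$.
\end{proof}

\begin{lemma}\label{lem:comparison}
Let $\xi<\xi'$ be switching points with $u'(\xi)>0>u'(\xi')$, and let $L:=\xi'-\xi$. If $kL<\pi$, then
\begin{equation}\label{eq:comparison}
p(\xi),\,p(\xi')\le k\tan\frac{kL}2,\qquad
\int_\xi^{\xi'}u^{-2}\ge\frac{\sin kL}k.
\end{equation}
In all cases $kL\ge2\arccos\theta$. Moreover, $E$ is a finite union of closed intervals of positive length.
\end{lemma}

\begin{proof}
Suppose that $kL<\pi$, and put $U(x):=\cos\bigl(k(x-\frac{\xi+\xi'}2)\bigr)/\cos\frac{kL}2$. The function $z=u-U$ vanishes at $\xi$ and $\xi'$ and satisfies $z''+k^2z\ge0$. Since $L<\pi/k$, the maximum principle gives $u\le U$ on $[\xi,\xi']$. Comparing the endpoint slopes and integrating $U^{-2}$ gives \eqref{eq:comparison}.

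By \eqref{eq:second} with $X_-=\{\xi\}$ and $X_+=\{\xi'\}$, we get $\alpha\sin(kL)/k\le2k\tan(kL/2)$. Equivalently, $\cos(kL/2)\le k/\sqrt\alpha\le\theta$. This proves the length bound, which is trivial when $kL\ge\pi$. Applied to the facing endpoints of any two gaps, it shows that they are at distance at least $(2/k)\arccos\theta>0$. Hence there are finitely many gaps. Each component of $E$ then has a switching point as an endpoint, and has positive length by transversality.
\end{proof}

We denote the components of $E$, from left to right, by $I_1,\dots,I_N$, and call $I_2,\dots,I_{N-1}$ the \emph{inner} components. Using many switching points at once, we now show that few inner components can be much shorter than $\pi/k$.

\begin{lemma}\label{lem:short}
For $0<s<\pi$, let $n(s)$ be the number of inner components $I$ with $k|I|\le s$. Then $n(s)\le2+\tan^2(s/2)$. Moreover, $n(\pi/2)\le2$.
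\end{lemma}

\begin{proof}
Suppose that $n(s)\ge3$, and put $\nu:=\lfloor(n(s)-1)/2\rfloor\ge1$. Among the components counted by $n(s)$, choose one, $I$, with at least $\nu$ others on each side. Let $L=|I|$. Let $X_-$ consist of the left endpoint of $I$ and the endpoints of $\nu$ counted components to its left, and define $X_+$ symmetrically. By \eqref{eq:comparison},
\[
k\mu(X_\pm)\ge\cot\frac{kL}2+2\nu\cot\frac s2.
\]
Since $\alpha\ge k^2$, inequalities \eqref{eq:second} and \eqref{eq:comparison} give
\[
\sin(kL)\Bigl(\cot\frac{kL}2+2\nu\cot\frac s2\Bigr)\le2.
\]
This rearranges to $2\nu\cot(s/2)\le\tan(kL/2)$, so $2\nu\le\tan^2(s/2)$. The first assertion follows from $n(s)\le2\nu+2$. For $s=\pi/2$ we would have $2\nu\le1$, which is impossible.
\end{proof}

\begin{theorem}[Eigenvalue bound]\label{thm:eigenvalue}
Assume \eqref{eq:standing}. If an optimal set has $N$ components, then
\begin{equation}\label{eq:eigenvalue}
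c\sqrt{\kappa\Lambda(q)-\essinf q}\ \ge\
\max\Bigl\{\frac\pi2(N-4),\ \pi(N-4)-4\sqrt N\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
The left-hand side is $kc$, and we may assume $N\ge5$. At least $N-4$ inner components satisfy $k|I|>\pi/2$, which gives the first bound. For the second,
\[
kc\ge\int_0^\pi\bigl(N-2-n(s)\bigr)\,ds
\ge\pi(N-4)-\int_0^\pi\min\{N,\tan^2(s/2)\}\,ds.
\]
With $t=\tan(s/2)$, the last integral is at most $2\int_0^\infty\min\{1,N/t^2\}\,dt=4\sqrt N$.
\end{proof}

\section{Bounds on fragmentation for a general background potential}\label{sec:bounds}

\subsection{The number of components}

We show that $|y|$ must reach a size of order $N\sqrt\alpha$ on at least half of the components. By \eqref{eq:riccati}, only the potential can produce such values.

\begin{theorem}[Cost of fragmentation]\label{thm:count}
Assume \eqref{eq:standing}. If an optimal set has $N\ge100$ components, then for every $1\le r\le\infty$,
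\[
\|q-\essinf q\|_r\ge2^{-9}(\theta c)^{-2+1/r}N^{4-1/r}.
\]
\end{theorem}

\begin{proof}
Put $P:=N\sqrt\alpha/8$, so that $P\ge k$ and $P^2\ge16\alpha$. By Lemma~\ref{lem:short}, at least $N-4$ inner components satisfy $k|I|>\pi/2$. Suppose that $|y|\le P$ throughout exactly $n$ of these. On each such component $I$, we have $p\le P$ at both endpoints and $u(x)\le e^{P\dist(x,\partial I)}$. Hence
\[
\int_Iu^{-2}\ge\frac{1-e^{-P|I|}}P\ge\frac{1-e^{-\pi/2}}P\ge\frac3{4P}.
\]
Let $\nu:=\lfloor n/3\rfloor$. If $\nu\ge1$, take for $X_-$ the endpoints of the first $\nu$ of these $n$ components, and for $X_+$ those of the last $\nu$. Then $\mu(X_\pm)\ge2\nu/P$, and at least $\nu$ of the $n$ components lie in between. Proposition~\ref{prop:second} gives
\[
\frac{3\alpha\nu}{4P}\le\frac P\nu,\qquad\text{that is,}\qquad\nu\le\frac N{4\sqrt3}.
\]
In every case, therefore, $n\le2+\sqrt3N/4$. The number of inner components on which $\max|y|>P$ is thus at least $N-6-\sqrt3N/4\ge N/2$.

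Let $z_j$ be the minimum point of $u$ in the gap between $I_j$ and $I_{j+1}$, so that $y(z_j)=0$. Consider an inner component $I_j$ with $\max_{I_j}|y|>P$. If $y>P$ somewhere on $I_j$, then between $z_{j-1}$ and that point $y$ passes from $P/2$ to $P$. If $y<-P$ somewhere on $I_j$, then between that point and $z_j$ it passes from $-P$ to $-P/2$. In either case there is an interval $J_j\subset(z_{j-1},z_j)$ with
\[
|y|\ge P/2\quad\text{on }J_j,\qquad\int_{J_j}y'=P/2.
\]
These intervals are pairwise disjoint. By \eqref{eq:riccati},
\begin{equation}\label{eq:local-cost}
\int_{J_j}W\ge\frac P2+\frac{P^2}8|J_j|
\ge\Bigl(\frac P2\Bigr)^{1/r}\Bigl(\frac{P^2|J_j|}8\Bigr)^{1-1/r}.
\end{equation}
H\"older's inequality now gives $\|W\|_{L^r(J_j)}\ge P^{2-1/r}/8$. There are at least $N/2$ such intervals, so
\[
\|W\|_r\ge\frac18\Bigl(\frac N2\Bigr)^{1/r}\Bigl(\frac{N\sqrt\alpha}8\Bigr)^{2-1/r}
\ge2^{-9}N^2(\sqrt\alpha)^{2-1/r}.
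\]
Finally, Theorem~\ref{thm:eigenvalue} gives $\sqrt\alpha\ge k/\theta\ge\pi(N-4)/(2\theta c)\ge N/(\theta c)$.
\end{proof}

\subsection{The diameter}

Let $\Gamma:=\diam E-c$ be the total length of the gaps. To estimate it we use competitors that are not close to $E$: we remove a whole component and place its resources in the gaps. Doing this from either side leads to the following elementary Sturm-type fact.

\begin{lemma}\label{lem:sturm}
Let $\rho$ be continuous and positive on $[0,T]$, and let $\sigma_0>0$. Suppose that
\[
\int_0^T\rho w'^2\ge\sigma_0^2\int_0^T\rho w^2
\]
for every $w\in H^1(0,T)$ that vanishes at one or both endpoints. Then $\sigma_0T\le\pi/2$.
\end{lemma}

\begin{proof}
Fix $0<\sigma<\sigma_0$. Let $w_1,w_2$ solve $(\rho w')'=-\sigma^2\rho w$ with $w_1(0)=w_2(T)=0$ and $w_1'(0)=-w_2'(T)=1$. If $w_1'$ had a first zero $t_0\in(0,T]$, then $w(t)=w_1(\min\{t,t_0\})$ would satisfy $\int_0^T\rho w'^2=\sigma^2\int_0^{t_0}\rho w^2$, contrary to the hypothesis. The same argument applies to $w_2$. Hence
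\[
Z_1:=\rho w_1'/w_1,\qquad Z_2:=-\rho w_2'/w_2
\]
are positive on $(0,T)$. They satisfy $Z_1'=-\sigma^2\rho-Z_1^2/\rho$ and $Z_2'=\sigma^2\rho+Z_2^2/\rho$, and so
\[
\Bigl(\arctan\sqrt{Z_2/Z_1}\Bigr)'
=\frac12\left(\frac{\sigma^2\rho}{\sqrt{Z_1Z_2}}+\frac{\sqrt{Z_1Z_2}}\rho\right)\ge\sigma.
\]
The arctangent takes its values in $(0,\pi/2)$, so $\sigma T\le\pi/2$. Let $\sigma\uparrow\sigma_0$.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $i<j$, and suppose that $|I_i|,|I_j|\ge h>0$. The total length $T$ of the gaps between $I_i$ and $I_j$ satisfies
\[
T\min\{h,T\}\le\frac{\pi^2}{4\alpha}.
\]
\end{proposition}

\begin{proof}
Let $G$ be the union of these gaps. Placing them end to end identifies $G$ with $(0,T)$, apart from finitely many points. Since $u=1$ at all their endpoints, $u^2$ becomes a continuous positive function $\rho$ on $[0,T]$. Any $w\in H^1(0,T)$ can be transferred to $G$ and extended to a function in $H^1(0,1)$ whose derivative vanishes outside $G$.

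If the original function vanishes at $0$, then the extension vanishes on $I_i$. The density
\[
f=\chi_E-\chi_{I_i}+\min\{1,h/T\}\chi_G
\]
is admissible in \eqref{eq:global}, which gives
\[
\int_0^T\rho w'^2\ge\alpha\min\{1,h/T\}\int_0^T\rho w^2.
\]
If the original function vanishes at $T$, we remove $I_j$ instead and obtain the same inequality. Now apply Lemma~\ref{lem:sturm}.
\end{proof}

\begin{theorem}[Confinement]\label{thm:diameter}
Assume \eqref{eq:standing}. Let $E$ be an optimal set with $N$ components, and let $\alpha=(1+\kappa)\Lambda(q)$.
\begin{enumerate}
\item[\rm(i)] We have $\diam E-c\le\min\{88c/N,\ 11/\sqrt\alpha\}$.
\item[\rm(ii)] If the first and last components have length at least $\pi/(2\sqrt\alpha)$, then
\[
\diam E-c\le\frac\pi{2\sqrt\alpha}.
\]
This hypothesis holds whenever $\kappa\le1$ and $0,1\notin E$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $N=1$ we have $\Gamma=0$. For $N\ge2$, the estimate in (ii) is Proposition~\ref{prop:transfer} with $i=1$, $j=N$ and $h=\pi/(2\sqrt\alpha)$. If $\kappa\le1$ and $0,1\notin E$, then $\theta\le1/\sqrt2$ and Lemma~\ref{lem:comparison} applies to every component $I$. It gives $\sqrt\alpha|I|\ge k|I|\ge\pi/2$. This proves (ii).

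For (i), put $\ell:=1/(2\sqrt\alpha)$. Call a component \emph{short} if its length is less than $\ell$, and \emph{long} otherwise. For any component $I$, including one that touches the boundary, $y\ge0$ at the left endpoint and $y\le0$ at the right endpoint. Also $(\arctan(y/k))'\ge-k$ by \eqref{eq:riccati}. Since $\tan t\le1.1\,t$ on $[0,1/2]$, every switching point $x$ of a short component $I$ therefore satisfies
\begin{equation}\label{eq:short-slope}
p(x)\le k\tan(k|I|)\le1.1\,\alpha|I|.
\end{equation}
We consider three kinds of gaps.

First, suppose that there are at least two short components, and let $I_i$ and $I_j$ be the first and the last. Apply \eqref{eq:second} to their facing endpoints. Since $u<1$ on gaps, \eqref{eq:short-slope} shows that the gaps between them have total length at most
\begin{equation}\label{eq:short-gaps}
1.1\,(|I_i|+|I_j|)\le1.1\min\{c,1/\sqrt\alpha\}.
\end{equation}

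Second, the gaps lying between two long components have total length at most $\max\{\ell,\pi^2/(4\alpha\ell)\}<5/\sqrt\alpha$, by Proposition~\ref{prop:transfer} applied to the first and last long components.

Any remaining gap has only short components on one side and only long components on the other. There is at most one such gap, say $(\xi,\xi+g)$. By reflection, assume that the short components lie to its left, and suppose that $g>\ell$. By convexity and \eqref{eq:short-slope}, on $(\xi,\xi+\ell)$ we have $u\ge1-1.1\,\alpha\ell^2=0.725$, and hence $u^2\ge1/2$. Let $I$ be the long component adjacent to the gap. In \eqref{eq:global}, take
\[
f=\chi_E-\chi_I+\chi_{(\xi,\xi+\ell)},
\]
and let $w$ equal $1$ on $[0,\xi+\ell]$, equal $0$ on $[\xi+g,1]$, and be affine in between. We obtain $1/(g-\ell)\ge\alpha\ell/2$. Thus $g\le4.5/\sqrt\alpha$, which is also true if $g\le\ell$.

Adding the three contributions gives $\Gamma\le11/\sqrt\alpha$. If $N\ge5$, then \eqref{eq:eigenvalue} gives $\sqrt\alpha\ge k\ge\pi N/(10c)$, so $\Gamma\le36c/N$. Suppose that $2\le N\le4$. If all components are short, then $\Gamma\le1.1\,c$ by \eqref{eq:short-gaps}. Otherwise $c\ge\ell$, and $\Gamma\le22\ell\le22c$. In both cases $\Gamma\le88c/N$.
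\end{proof}

\section{Extremal examples by a thin-barrier construction}\label{sec:examples}

We now prescribe a set of $N$ equal, equally spaced intervals, and place a thin barrier just outside each endpoint. The barriers make the eigenfunction steep at the switching points while keeping it close to $1$ in the gaps. We then compare this set with every measurable competitor.

\subsection{The potential and its eigenfunction}

The parameters are an integer $N\ge2$, a slope $p>0$, a gap length $g>0$, and $\varepsilon\in(0,1/4]$. Put $L:=c/N$, define $k\in(0,\pi/L)$ by $k\tan(kL/2)=p$, and set
\[
\lambda:=\frac{k^2}\kappa,\quad\alpha:=\frac{k^2}{\theta^2},\quad
\Gamma:=(N-1)g,\quad a:=\frac{1-c-\Gamma}2,\quad
\delta:=\frac\varepsilon p,\quad Y:=\frac pN.
\]
Thus $\alpha=(1+\kappa)\lambda$, as before. We assume that
\begin{equation}\label{eq:H1}
Y\ge\max\{\beta_0,\beta_1\},\qquad2\delta<g,\qquad\delta<a,\qquad\lambda g^2\le\varepsilon,
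\end{equation}
and that
\begin{equation}\label{eq:H2}
\Bigl(\frac{2\varrho}\pi\Bigr)^2+16\varrho\eta+20\eta^2<1,
\qquad\text{where}\quad
\eta:=\frac{\sqrt\alpha}Y,\quad
\varrho:=\frac{\sqrt\alpha\,\Gamma}{(1-2\varepsilon)^2}+4\eta.
\end{equation}
In particular $\eta<1/4$, so $Y^2>\lambda$ and $p\ge8k$. Note also that $\delta\le1/Y$. Let
\[
E:=\bigcup_{j=0}^{N-1}\bigl[a+j(L+g),\ a+j(L+g)+L\bigr]\subset[a,1-a].
\]

Fix $\psi\in C_c^\infty(0,1)$, extended by zero, with $0\le\psi\le1$ and $\int\psi=1/2$. Fix also a smooth nondecreasing function $\zeta$ on $[0,\infty)$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. With $d(x):=\dist(x,\partial E)$, define
\begin{equation}\label{eq:potential}
q:=\begin{cases}
0&\text{on }E,\\
H\psi(d/\delta)&\text{on the gaps},\\
H\psi(d/\delta)+(Y^2-\lambda)\zeta(d/\delta)&\text{on }[0,a)\cup(1-a,1].
\end{cases}
\end{equation}
Here the constant $H\ge0$ is chosen separately on each component of $[0,1]\setminus E$. For any such choice, $q$ is nonnegative and belongs to $C^\infty([0,1])$.

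\begin{lemma}\label{lem:profile}
The heights can be chosen with $H\le4p^2/\varepsilon$ so that $\lambda_q(E)=\lambda$, with a positive eigenfunction $u$ satisfying
\begin{equation}\label{eq:profile}
u\ge1+\frac{pd}2\ \text{ on }E,\qquad
u\le1\ \text{ outside }E,\qquad
u\ge1-2\varepsilon\ \text{ on the gaps}.
\end{equation}
Moreover,
\begin{equation}\label{eq:integrals}
R:=\int_a^{1-a}u^{-2}\le\frac\varrho{\sqrt\alpha},\qquad
\int_0^au^2\le\frac2Y,\qquad\int_{1-a}^1u^2\le\frac2Y.
\end{equation}
\end{lemma}

\begin{proof}
On $E$, put $u:=\cos(kd)+(p/k)\sin(kd)$. By the choice of $k$, this function is smooth at the midpoint of each component. It solves $u''+\kappa\lambda u=0$, with $u=1$ and inward slope $p$ on $\partial E$. Since $kd<\pi/2$ and $p\ge8k$,
\[
u\ge1-kd+2pd/\pi\ge1+pd/2.
\]

On a component $D$ of $[0,1]\setminus E$, solve $u''=(q+\lambda)u$ with $u=1$ at the endpoints that belong to $E$, and with the Robin condition at $0$ or $1$ if that point belongs to $D$. The solution is positive and convex, and it is symmetric when $D$ is a gap. It increases towards $E$, starting from the midpoint of the gap or from the end of the habitat. In particular $u\le1$. Let $s(H)$ be the value of $|u'|$ where $D$ meets $E$. This is the maximum of $|u'|$ on $\overline D$, and it depends continuously on $H$.

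For $H=0$ we have $q+\lambda\le Y^2$ on $D$, and $|u'/u|\le Y$ at the starting point just described. Comparison in the equation $y'=q+\lambda-y^2$ for $y=u'/u$ gives $s(0)\le Y<p$. On the other hand, if $s(H)\le p$, then $u\ge1-\varepsilon\ge1/2$ where $d\le\delta$. Integrating the equation over one such layer gives
\[
p\ge s(H)\ge H\delta/4.
\]
Thus $s(H)>p$ for $H>4p^2/\varepsilon$, and we can choose $H\le4p^2/\varepsilon$ with $s(H)=p$. The pieces now form a positive $C^1$ solution of \eqref{eq:pb} with $m=m_E$. Hence $\lambda_q(E)=\lambda$.

Between the two layers of a gap with midpoint $x_0$, the function $u$ is a multiple of $\cosh(\sqrt\lambda(x-x_0))$. So, throughout the gap,
\[
u\ge\frac{1-\varepsilon}{\cosh(\sqrt\lambda\,g/2)}\ge\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon.
\]
This proves \eqref{eq:profile}. Each component of $E$ contributes at most $2\int_0^\infty(1+pt/2)^{-2}\,dt=4/p$ to $R$. Therefore $R\le\Gamma(1-2\varepsilon)^{-2}+4/Y=\varrho/\sqrt\alpha$.

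Finally, on $(0,a-\delta)$ we have $u''=Y^2u$, and $0\le u'\le Yu$ because $0\le\beta_0\le Y$. Hence
\[
Y^2\int_0^{a-\delta}u^2\le\bigl[uu'\bigr]_0^{a-\delta}\le Y,
\]
and $\int_0^au^2\le1/Y+\delta\le2/Y$. The right end is treated in the same way.
\end{proof}

\subsection{Global optimality}

\begin{lemma}\label{lem:poincare}
Let $\varphi\in H^1(0,1)$ vanish at some point of $[a,1-a]$, and suppose that $\int_0^1u^2\varphi'^2\le1$. Then
\[
\int_{\Omega\setminus E}u^2\varphi^2\le\Bigl(\frac{2R}\pi\Bigr)^2+\frac{8R}Y+\frac4{Y^2},
\qquad
\sup_{\Omega\setminus E}u^2\varphi^2\le2R+\frac4Y.
\]
\end{lemma}

\begin{proof}
On $[a,1-a]$ use the variable $t=\int_a^xu^{-2}\in[0,R]$. Then $\int_0^R(d\varphi/dt)^2\,dt\le1$, and $\varphi$ has a zero in $[0,R]$. Hence $\varphi^2\le R$ there, and Wirtinger's inequality on each side of the zero gives $\int_0^R\varphi^2\,dt\le(2R/\pi)^2$. On the gaps, $u^2\,dx=u^4\,dt$ and $u\le1$. So the gaps contribute at most $(2R/\pi)^2$ to the integral, and $u^2\varphi^2\le R$ on them.

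Let $z:=u(\varphi-\varphi(a))$ on $[0,a]$, extended by zero. Identity \eqref{eq:ground} with $F=E$ gives
\[
\int_0^a\bigl(z'^2+(q+\lambda)z^2\bigr)+\beta_0z(0)^2=\int_0^au^2\varphi'^2\le1.
\]
We have $q+\lambda=Y^2$ on $(0,a-\delta)$. Also $\int_{a-\delta}^az^2\le\delta^2\int_0^az'^2$, because $z(a)=0$. Since $\delta\le1/Y$, it follows that
\[
\int_0^az^2\le\frac1{Y^2},\qquad\sup z^2\le2\|z\|_2\|z'\|_2\le\frac2Y.
\]
On $[0,a]$ we have $u^2\varphi^2\le2z^2+2Ru^2$. This is at most $4/Y+2R$, and by \eqref{eq:integrals} its integral is at most $2/Y^2+4R/Y$. The same estimates hold on $[1-a,1]$.
\end{proof}

\begin{proposition}\label{prop:optimal}
Under \eqref{eq:H1} and \eqref{eq:H2}, the set $E$ is the unique optimal set for the potential of Lemma~\ref{lem:profile}.
\end{proposition}

\begin{proof}
Let $|F|=c$ and $h:=|F\setminus E|=|E\setminus F|>0$. Let $v>0$ be an eigenfunction for $\lambda_q(F)$, and put
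\[
w:=v/u,\qquad\tau:=\min_{[a,1-a]}w>0,\qquad
\varphi:=w-\tau,\qquad S:=\sup_{\Omega\setminus E}u|\varphi|.
\]
For each $t>0$, the set $\{x\in E:d(x)<t\}$ has measure at most $2Nt$. Hence $\int_{E\setminus F}d\ge h^2/(4N)$. Since $u^2\ge1+pd$ and $w\ge\tau$ on $E$,
\[
\int_{E\setminus F}u^2w^2\ge\tau^2h+\frac Y4\tau^2h^2.
\]
Outside $E$ we have $u\le1$, so
\[
\int_{F\setminus E}u^2w^2\le\tau^2h+2\tau hS+\int_{\Omega\setminus E}u^2\varphi^2.
\]
Subtracting, we obtain
\begin{equation}\label{eq:gain}
\Delta:=\int_0^1(\chi_F-\chi_E)u^2w^2
\le\int_{\Omega\setminus E}u^2\varphi^2+2\tau hS-\frac Y4\tau^2h^2.
\end{equation}

We claim that $\alpha\Delta<\int_0^1u^2w'^2$. If $w$ is constant, then $\varphi=0$, and \eqref{eq:gain} gives $\Delta<0$. Otherwise, normalise $v$ so that $\int_0^1u^2w'^2=1$. The last two terms of \eqref{eq:gain} have sum at most $4S^2/Y$. By Lemma~\ref{lem:poincare}, \eqref{eq:integrals} and \eqref{eq:H2},
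\[
\alpha\Delta\le\alpha\left(\Bigl(\frac{2R}\pi\Bigr)^2+\frac{16R}Y+\frac{20}{Y^2}\right)
\le\Bigl(\frac{2\varrho}\pi\Bigr)^2+16\varrho\eta+20\eta^2<1.
\]
This proves the claim. By \eqref{eq:ground}, $A_q(v)>\lambda\int m_Fv^2$. Since $A_q(v)=\lambda_q(F)\int m_Fv^2$ and $\int m_Fv^2>0$, we conclude that $\lambda_q(F)>\lambda$.
\end{proof}

\subsection{Choice of parameters and sharpness}

\begin{theorem}[Extremal potentials]\label{thm:examples}
Let $c,\kappa,\beta_0,\beta_1$ satisfy \eqref{eq:standing}. For every $N\ge2$ there is a nonnegative $q_N\in C^\infty([0,1])$ whose unique optimal set $E_N$ consists of $N$ disjoint closed intervals of length $c/N$ in $(0,1)$.

Moreover, let $0<\gamma<\pi/2$. There are $C_\gamma\ge1$, depending only on $\gamma$, and $N_0=N_0(\gamma,c,\kappa,\beta_0,\beta_1)$ such that, for $N\ge N_0$, one can also arrange that
\begin{gather}
\|q_N\|_r\le C_\gamma(\theta c)^{-2+1/r}N^{4-1/r}\qquad\text{for all }1\le r\le\infty,\label{eq:ex-norm}\\
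\frac{\pi N}{2c}<\sqrt{\kappa\Lambda(q_N)}<\frac{\pi N}c,\qquad
\diam E_N-c=\frac\gamma{\sqrt{(1+\kappa)\Lambda(q_N)}}.\label{eq:ex-diam}
\end{gather}
\end{theorem}

\begin{proof}
Put $B:=\pi N/(\theta c)$. For every $p$ we have $\sqrt\alpha<B$. For fixed $N$, take $\varepsilon=1/4$ and $g=1/p$, so that $2\delta<g$. As $p\to\infty$, we have $Y\to\infty$, while $\delta$, $\Gamma$, $\lambda g^2$, $\eta$ and $\varrho$ tend to zero. Thus \eqref{eq:H1} and \eqref{eq:H2} hold for large $p$, and Proposition~\ref{prop:optimal} gives the first assertion.

Now fix $\gamma<\pi/2$. Choose $\varepsilon\in(0,1/4]$ and $\eta_0\in(0,\gamma)$, depending only on $\gamma$, so small that \eqref{eq:H2} holds whenever $\sqrt\alpha\,\Gamma=\gamma$ and $\eta\le\eta_0$. Take
\[
p:=\frac{NB}{\eta_0},\qquad g:=\frac\gamma{(N-1)\sqrt\alpha},
\]
where $\alpha$ is determined by $p$. Then $Y=B/\eta_0$ and $\eta<\eta_0$, so \eqref{eq:H2} holds. In particular $\tan(kL/2)=p/k>1$, so $\pi/2<kL<\pi$ and $B/2<\sqrt\alpha<B$. Next, $2\delta=2\varepsilon\eta/(N\sqrt\alpha)<g$. As $N\to\infty$, we have $Y\to\infty$, $\delta\to0$, $\Gamma\to0$ and $\lambda g^2\le\gamma^2/(N-1)^2\to0$. Hence \eqref{eq:H1} holds for large $N$. Proposition~\ref{prop:optimal} applies and gives \eqref{eq:ex-diam}.

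The $2N$ barriers in \eqref{eq:potential} have height at most $4p^2/\varepsilon$ and total width at most $2N\delta\le1/Y$. The rest of the potential is at most $Y^2$. For large $N$ we have $1\le Y\le N^2$, and therefore
\[
\|q_N\|_r\le\frac4\varepsilon N^2Y^{2-1/r}+Y^2\le\frac5\varepsilon N^2Y^{2-1/r}.
\]
This gives \eqref{eq:ex-norm} with $C_\gamma=5\pi^2/(\varepsilon\eta_0^2)$.
\end{proof}

By \eqref{eq:ex-diam}, the components of $E_N$ have length $c/N>\pi/(2\sqrt\alpha)$. So the constant $\pi/2$ in the conclusion of Theorem~\ref{thm:diameter}(ii) cannot be lowered, for any $c,\kappa,\beta_0,\beta_1$ satisfying \eqref{eq:standing}. The same family of examples gives the following two-sided statements.

\begin{corollary}[Sharp rates]\label{cor:sharp}
Fix $c,\kappa,\beta_0,\beta_1$ as in \eqref{eq:standing}, and let $q$ range over bounded nonnegative potentials.
\begin{enumerate}
\item[\rm(i)] For $1\le r\le\infty$, let $\mathcal N_r(M)$ be the largest number of components of an optimal set when $\|q\|_r\le M$. There is an absolute constant $c_*>0$ such that, for $M\ge M_0(c,\kappa,\beta_0,\beta_1)$,
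\[
c_*\le\frac{\mathcal N_r(M)}{\bigl((\theta c)^{2-1/r}M\bigr)^{1/(4-1/r)}}\le8.
\]
\item[\rm(ii)] The infimum of $\Lambda(q)$ over potentials having an optimal set with $N$ components is
\[
\frac{\pi^2N^2}{\kappa c^2}\bigl(1+O(N^{-1/2})\bigr)\qquad\text{as }N\to\infty.
\]
\item[\rm(iii)] Let $\Gamma_N$ be the supremum of $\diam E-c$ over all potentials and all their optimal sets with $N$ components. Then, as $N\to\infty$,
\[
\bigl(1-o(1)\bigr)\frac{\theta c}{2N}\le\Gamma_N\le\frac{88c}N.
\]
If $\kappa\le1$ and the supremum is restricted to sets with $0,1\notin E$, it equals $(1+o(1))\,\theta c/(2N)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $X$ be the denominator in (i). It tends to infinity with $M$, uniformly in $r$. Since $4-1/r\ge3$ and $\|q-\essinf q\|_r\le\|q\|_r$, Theorem~\ref{thm:count} gives $\mathcal N_r(M)\le\max\{100,8X\}$. For the lower bound, apply Theorem~\ref{thm:examples} with $\gamma=1$ and $N=\lfloor C_1^{-1/3}X\rfloor$; then \eqref{eq:ex-norm} gives $\|q_N\|_r\le M$.

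Part (ii) follows from \eqref{eq:eigenvalue} and \eqref{eq:ex-diam}.

For (iii), \eqref{eq:ex-diam} gives $\diam E_N-c>\gamma\theta c/(\pi N)$ for large $N$, with $0,1\notin E_N$ and with $\gamma<\pi/2$ arbitrary. This proves both lower bounds. The general upper bound is Theorem~\ref{thm:diameter}(i). In the restricted case, Theorem~\ref{thm:diameter}(ii) and \eqref{eq:eigenvalue} give, for large $N$,
\[
\diam E-c\le\frac{\pi\theta}{2k}\le\frac{\pi\theta c}{2\bigl(\pi(N-4)-4\sqrt N\bigr)}.
\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The interval reduction of \cite{LLNP,SSZ} does not extend to general background potentials, even smooth ones. Under \eqref{eq:standing}, two statements take its place. A potential of height $M$ can split an optimal set into at most $O(M^{1/4})$ intervals as $M\to\infty$. Whatever the potential, the gaps of an optimal set with $N$ components have total length $O(c/N)$. One family of examples attains both orders.

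For the population model, this means that a hostile background can make it best to leave narrow strips of a reserve without resources. It can never make it best to divide the resources between sites whose distance is large compared with $c$.

We have not determined whether the ratio in Corollary~\ref{cor:sharp}(i) converges, nor the best constants in Theorem~\ref{thm:diameter}(i). The proofs use the ordering of the switching points throughout, and the corresponding rates in higher dimensions are left open.

\end{document}
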